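# A Note on the Exactness of the Duality Gap Penalty for Bilevel Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campêlo, Dantas and Scheimberg (*J. Global Optimization* 16: 245–255) proved that the duality gap penalty is exact for optimistic linear bilevel programs without coupling constraints. They assume that the follower's dual is feasible and that the leader's relaxation is solvable. We give a simpler proof under the same assumption. A vertex at which the follower is not optimal is discarded by comparing it with a better reply to the same leader's decision, and the dual variable cancels in this comparison. A variant of the argument covers non-extreme solutions, with a penalty parameter that depends only on the coefficients of the follower's variables.

**Key words:** Bilevel linear programming; Exact penalty; Duality gap

## 1. Introduction

We consider the linear bilevel problem

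$$(P)\quad \max_{(x,y)}\ F(x,y)=ax+by \tag{1}$$

$$\text{s.t.: } x\geqslant 0,\quad y\in\arg\max_{y'}\{dy' : Ax+By'\leqslant p,\ y'\geqslant 0\}, \tag{2}$$

where $a,x\in R^{n_1}$, $b,d,y\in R^{n_2}$, $p\in R^m$, $A\in R^{m\times n_1}$ and $B\in R^{m\times n_2}$. The leader chooses $x$ and the follower replies with $y$. A term $cx$ in the follower's objective would not affect the reply, so we omit it.

Anandalingam and White [1, 12] proposed to solve $(P)$ by penalizing the follower's duality gap. Campêlo, Dantas and Scheimberg [3] observed that the compactness hypothesis of that work can never hold. They established exactness of the penalty under the following assumption instead:

**[A]** The follower's dual is feasible, and the relaxation $\max\{ax+by : Ax+By\leqslant p,\ x,y\geqslant0\}$ has an optimal solution.

This result, Theorem 7 of [3], is our subject, together with the existence statement on which it rests (Theorem 6 of [3]).

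We know of two ways to prove such results. The first is a global comparison of vertices. In [3], convex maximization theory is used to place a solution of the penalized problem at a primal-dual vertex. One then needs a vertex with zero gap, and the parameter is chosen so that the best such vertex beats all those with positive gap. A general theorem on penalty methods finishes the proof. Le Thi, Pham Dinh and Muu [7] make a similar comparison for concave programs. The second way goes through an error bound: the distance from $y$ to the follower's solution set is at most a fixed multiple of the follower's optimality gap. See Ye and Zhu [13] and the corrected proof of Mehlitz, Minchenko and Zemkoho [10], which uses the vertices of an auxiliary dual polyhedron.

Our proof of exactness keeps the leader's decision and the dual variable fixed, and only replaces the follower's reply by a better one. It needs no error bound, no dual vertices, no reference point with zero gap and no prior knowledge that either problem is solvable.

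The argument has antecedents. For a single value of $x$, it expresses the fact that a small perturbation of the objective of a linear program creates no new solutions; see Mangasarian and Meyer [8]. Marcotte and Zhu [9] and Kalmoun [5] exclude infeasible points by moving the follower's variable when the lower level is a variational inequality, under stability or error bound hypotheses. What we offer is the short proof, not a new exactness theorem.

Section 2 recalls the penalized problem. Section 3 contains the complete proof. Sections 4 and 5, on which that proof does not depend, give an extension and an example.

## 2. The penalized problem

The primal and dual feasible sets are

$$Z=\{(x,y)\geqslant0 : Ax+By\leqslant p\},\qquad W=\{w\geqslant0 : wB\geqslant d\}.$$

We write $Z_v$ and $W_v$ for their sets of vertices. By the definition of an extreme point, the vertices of $Z\times W$ are the elements of $Z_v\times W_v$. The duality gap is $\pi(x,y,w)=w(p-Ax)-dy$, and for $K\geqslant0$ the penalized problem is

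$$P(K)\quad \max\ \hat F(x,y,w,K)=F(x,y)-K\pi(x,y,w)\quad\text{s.t.: } (x,y)\in Z,\ w\in W. \tag{3}$$

We use only two textbook facts of linear programming (see [11], Chapters 7 and 8).

**[L1]** (Duality.) We have $\pi\geqslant0$ on $Z\times W$. If $(x,y)$ is feasible to $(P)$, then $\pi(x,y,w)=0$ for some $w\in W$.

**[L2]** (Vertices.) A polyhedron in the nonnegative orthant has finitely many vertices. If it is nonempty, every affine function bounded above on it attains its maximum at a vertex.

## 3. A shorter proof

Existence of a solution is the usual argument of bilinear programming (cf. [6]), which we include for completeness.

THEOREM 1. *Under* [A], *for every $K\geqslant0$ the problem $P(K)$ has an optimal solution in $Z_v\times W_v$.*

*Proof.* By [A] and [L1], the set $Z\times W$ is nonempty and $\hat F\leqslant F$ is bounded above on it. The function $\hat F$ is affine in $(x,y)$ for fixed $w$, and affine in $w$ for fixed $(x,y)$. Starting from any point, [L2] therefore lets us replace $(x,y)$ by a vertex of $Z$, and then $w$ by a vertex of $W$, without decreasing $\hat F$. So the best point of the finite set $Z_v\times W_v$ is optimal. ∎

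Exactness comes from the identity

$$\hat F(x,y+h,w,K)-\hat F(x,y,w,K)=(b+Kd)h, \tag{4}$$

whose right-hand side does not involve $w$.

THEOREM 2. *There is a finite $K^*>0$ with the following property. If $K\geqslant K^*$ and $(x,y,w)$ is an optimal solution to $P(K)$ with $(x,y)\in Z_v$, then $(x,y)$ is an optimal solution to $(P)$ and $\pi(x,y,w)=0$.*

*Proof.* At each vertex $(x,y)$ of $Z$ that is not feasible to $(P)$, the follower has a better reply. Fix one and write it as $y+h$, so that $(x,y+h)\in Z$ and $dh>0$. Choose $K^*>0$ larger than the finitely many numbers $-bh/dh$. For $K\geqslant K^*$ each of these moves increases $\hat F$, by (4), whatever $w$ is. Hence the vertex $(x,y)$ in the statement is feasible to $(P)$.

Now let $(\bar x,\bar y)$ be any feasible point of $(P)$, and take $\bar w\in W$ with $\pi(\bar x,\bar y,\bar w)=0$ by [L1]. Then

$$F(\bar x,\bar y)=\hat F(\bar x,\bar y,\bar w,K)\leqslant\hat F(x,y,w,K)=F(x,y)-K\pi(x,y,w)\leqslant F(x,y). \tag{5}$$

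So $(x,y)$ solves $(P)$, and the choice $(\bar x,\bar y)=(x,y)$ gives $\pi(x,y,w)=0$. ∎

Thus, under [A] and for all $K\geqslant K^*$, the problem $P(K)$ has extreme optimal solutions, and each of them yields an extreme optimal solution to $(P)$. This is Theorem 7 of [3] in full. Theorem 1 above is Theorem 6 of [3].

The chain (5) is the standard closing step of penalty arguments (cf. [2]). The simplification lies in the paragraph before it, which uses neither Theorem 1 nor [A]. The existence of a vertex with zero gap, which is an ingredient of the proof in [3], is here a consequence.

## 4. A uniform parameter

Vertices served only to make the list of moves finite. One move for each set of active constraints does the same job at every point of $Z$. This is the idea of a finite test set, familiar from Graver [4]. For global solutions, the uniformity below can also be deduced from the error bound in [10] (Theorem 4.1 and Remark 4.3).

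THEOREM 3. *There is a finite $K^*>0$, depending only on $B$, $b$ and $d$, such that for all $a$, $A$, $p$ and all $K\geqslant K^*$:*

*(i) if $(x,y,w)$ is a local maximizer of $P(K)$, then $(x,y)$ is feasible to $(P)$;*

*(ii) if $(x,y,w)$ is an optimal solution to $P(K)$, extreme or not, then $(x,y)$ is an optimal solution to $(P)$ and $\pi(x,y,w)=0$.*

*Proof.* Write the follower's constraints $By\leqslant p-Ax$, $-y\leqslant0$ as $Cy\leqslant q(x)$, where $C$ depends only on $B$. For each set $J$ of row indices such that the system

$$C_Jh\leqslant0,\qquad dh>0 \tag{6}$$

is solvable, fix a solution $h_J$. Choose $K^*>0$ larger than the finitely many numbers $-bh_J/dh_J$.

Suppose that $(x,y)\in Z$ is not feasible to $(P)$, and let $J$ be the set of rows active at $y$. If $y'$ is a better reply to $x$, then $y'-y$ solves (6), so $h_J$ is defined. The active rows satisfy $C_Jh_J\leqslant0$ and the others have slack, so $(x,y+th_J)\in Z$ for all small $t>0$. By (4), this move increases $\hat F$ by $t(b+Kd)h_J>0$ for every $w$. This proves (i), and (ii) follows from (i) by (5). ∎

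## 5. An example

We illustrate both choices of $K^*$ on Example 2 of [3]. There $F=x+y_1-4y_2$, the follower maximizes $y_2$, and $Z$ is given by $x,y_1,y_2\geqslant0$ and

$$x+y_1+y_2\leqslant3,\quad -x-y_1+y_2\leqslant-1,\quad -x+y_1+y_2\leqslant1,\quad x-y_1+y_2\leqslant1,\quad y_2\leqslant\tfrac12 .$$

This set is a truncated pyramid with eight vertices. Only two of them, $(1,2,0)$ and $(1,0,0)$, are infeasible to $(P)$. At both, $y=(3/2,1/2)$ is a better reply, and the ratios $-bh/dh$ are $5$ and $1$. So any $K^*>5$ serves in Theorem 2, and no information about $W$ is needed to find it.

For Theorem 3, scale the solutions of (6) to the form $h=(s,1)$. Each row of $C$ then requires $s\leqslant-1$, $s\geqslant1$ or $s\geqslant0$, or it holds for all $s$ or for none. Every solvable system is therefore solved by $s=-1$ or by $s=1$, with ratios $5$ and $3$. Hence any $K^*>5$ works for all $a$, $A$ and $p$.

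This uniform bound cannot be lowered to $K^*=5$. Take $a=0$, $A=0$ and $p=(2,0,2,0,1/2)$, for which [A] holds. At $K=5$ we have $\hat F=y_1+y_2-5wp$. On $Z\times W$ we have $y_1+y_2\leqslant2$ and, by weak duality, $wp\geqslant1/2$. So $x=0$, $y=(2,0)$, $w=(0,0,0,0,1)$ is optimal to $P(5)$, although its gap is $1/2$.

## 6. Conclusions

We proved the exact penalty theorem of [3], under its own assumption [A], from linear programming duality, the vertex property of linear programs and identity (4). Assumption [A] is needed only to guarantee that the penalized problem has a solution. Choosing one improving move per active set, rather than per vertex, extends the conclusion to all optimal solutions and makes the parameter independent of $a$, $A$ and $p$.

The argument requires that a better reply of the follower always be admissible, so it does not apply as it stands when the leader imposes constraints involving $y$. We have not considered the cutting algorithm that is also corrected in [3].
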